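# The Optimal Dynamic Control Limit for Detecting a Change in a Finite Observation Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Tsung and Xian constructed optimal tests for a change in $N$ dependent observations. Their control limit and minimal delay are defined by a backward recursion on functions of the whole history. We solve this recursion. Under exponential forgetting it reduces to a recursion on real numbers, with error $O(\log^2N)$. For time-homogeneous models whose in-control run length is proportional to $N$, we find the optimal limit to leading order and the minimal delay up to $o(1)$. The time profile of the limit is an inverse logarithmic integral, the same for all these models. We also bound sharply the loss of every competing test, and compute the loss of the CUSUM and Shiryaev–Roberts charts with constant limits.

## 1 Introduction

A control chart should signal soon after the distribution of its observations changes, and seldom before. For an infinite independent sequence, constant control limits are optimal under several measures of delay (Shiryaev 1963, Moustakides 1986, Pollak and Tartakovsky 2009). Tartakovsky, Pollak and Polunchenko (2012) expanded the optimal delay up to $o(1)$. Tajer (2026) characterized the exact value of Pollak's minimax problem.

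Less is known when monitoring ends at time $N$. Gapeev and Peskir (2006) described the Bayes boundary for a Wiener process by an integral equation. Huang and Veeravalli (2025) obtained order-optimal tests for a quantile of the delay.

The closest work is Theorem 1 of Han, Tsung and Xian (2019), which we call HTX. It asserts that (i) a certain dynamic control limit is optimal, (ii) other tests are strictly worse, and (iii) the minimal delay can be expressed through that limit. It does not determine the limit, its adjustment coefficient or the delay, except through the recursion. Nor does it say how much other tests lose. To our knowledge these questions have remained open even for independent observations.

We sharpen all three assertions. Theorem 1 removes the continuity assumption of HTX and repairs a gap caused by ties. Theorem 2 reduces their recursion to a scalar one, for nonstationary dependent observations whose post-change law may depend on the change-point. Theorem 3, the main result, makes (i)–(iii) explicit. Theorem 4 verifies its assumptions for Markov observations.

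Theorem 1 uses standard backward induction and Lagrange multipliers (Chow, Robbins and Siegmund 1971, Kennedy 1982). The link between change detection and one-sided tests is due to Lorden (1971), and the Bayes risk of such tests was studied by Lorden (1977). Differential equations for long stopping problems appear in Kühne and Rüschendorf (2000). Our new step is to show that a limit built from the one-sided Bayes risk solves the HTX recursion exactly for modified weights, and that the modification averages out.

Section 2 gives the optimal test and Section 3 determines its control limit. Section 4 makes the comparison with constant limits, and Section 5 concludes. The proofs are in the Appendix.

## 2 Optimal sequential tests with a finite horizon

### 2.1 Performance measures

Let $P,E$ refer to the observations $X_0,X_1,\dots$ without a change, and $P_k,E_k$ to a change at time $k$. Let $\mathcal F_n$ be generated by $X_0,\dots,X_n$ and an independent uniform variable, used only for randomization. We assume that $P_k=P$ on $\mathcal F_{k-1}$ and that $P_k$ has density $L_{k,n}$ with respect to $P$ on $\mathcal F_n$, $n\ge k$.

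The weights $w_k,v_k$ are nonnegative integrable functions of $X_0,\dots,X_{k-1}$. Put
$$Y_{j,n}=\sum_{k=1}^jw_kL_{k,n},\qquad Y_n=Y_{n,n},\qquad Y_0=0 .$$
A test is a stopping time with $1\le T\le N+1$. All first-passage rules below are truncated at $N+1$. The generalized out-of-control and in-control run lengths are
$$G(T)=\sum_{k=1}^NE_k[w_k(T-k)^+]=E\sum_{n=0}^{T-1}Y_n,\qquad A(T)=E\sum_{n=0}^{T-1}v_{n+1}.$$
The second form of $G$ follows from $(T-k)^+=\sum_{n\ge k}1\{T>n\}$. The measure of HTX is $J(T)=G(T)/A(T)$. For $Ev_1<\gamma<A(N+1)$ let
$$J^*(\gamma)=\inf\{J(T):A(T)\ge\gamma\}.$$
The choice $w_k=1$ makes $Y_n$ the Shiryaev–Roberts statistic, and $w_k=(1-Y_{k-1})^+$ gives the CUSUM statistic.

### 2.2 Optimal tests

For $c\ge0$ the HTX control limit is
$$l_{N+1}(c)=0,\qquad l_n(c)=cv_{n+1}+E[(l_{n+1}(c)-Y_{n+1})^+\mid\mathcal F_n].\tag{1}$$
Let $T^-(c)$ be the first $n\ge1$ with $Y_n\ge l_n(c)$, and $T^+(c)$ the first with $Y_n>l_n(c)$.

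**Theorem 1.** *There are $c_\gamma\ge0$ and a mixture $T^*$ of $T^-(c_\gamma)$ and $T^+(c_\gamma)$ such that $A(T^*)=\gamma$ and*
$$J(T^*)=J^*(\gamma)=\max_{c\ge0}\{c-El_0(c)/\gamma\}.$$
*The maximum is attained at $c_\gamma$. Every test with $A(T)=\gamma$ satisfies*
$$J(T)-J^*(\gamma)=\frac1\gamma E\Big[\sum_{1\le n<T}(Y_n-l_n(c_\gamma))^++(l_T(c_\gamma)-Y_T)^+\Big].$$

**Remark 1.** HTX use $T^-$ alone and assume atomless likelihood ratios. This does not exclude ties. For a normal mean shift take $w_k=1$, $v_1=1$ and $v_{n+1}=Y_n$. Then $T^-(c)=1$ for $c\le1$ and $T^-(c)=N+1$ for $c>1$, so no intermediate $\gamma$ is attained.

## 3 Optimal control limits

From now on the model and the weights are specified for all $n$.

### 3.1 A scalar recursion

Let $\mathcal F_{j,n}=\sigma(X_i:j^+\le i\le n)$. Let $d_{j,n}(\xi)$ be the $L^1(P)$ distance from $\xi$ to the $\mathcal F_{j,n}$-measurable variables. We assume that there are $K\ge1$ and $r\in(0,1)$ such that the following hold for all indices.

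**(A1)** $w_n,v_n\le K$ and $EL_{k,n}^{1/2}\le Kr^{n-k}$.

**(A2)** The remote past is forgotten:

- (a) $|P(B\cap B')-P(B)P(B')|\le Kr^m$ for $B\in\mathcal F_{0,n}$ and $B'\in\mathcal F_{n+m,\infty}$;
- (b) $d_{n-m,n}(E[\xi\mid\mathcal F_n])\le Kr^m$ for every $\mathcal F_{n-m,n+1}$-measurable $\xi\in[0,1]$;
- (c) $d_{n-m,n}(w_{n+1})$ and $d_{n-m,n}(v_{n+1})$ are at most $Kr^m$, and $d_{k-m,n}(L_{k,n})\le K(n-k+1)r^m$.

For example, (A2) holds for a geometrically mixing Markov chain of finite order if $w_k$, $v_k$ and $L_{k,n}$ use only a bounded number of the observations just before $k$. The post-change law is otherwise arbitrary.

For $u\ge0$ and $n\ge j-1$, define $R_{j,n}(u)$ by
$$R_{j,n}(u)=E[\min\{u,\;Y_{j,n+1}+R_{j,n+1}(u)\}\mid\mathcal F_n],\tag{2}$$
taking the increasing limit of the iterates started from zero. Write $R_n=R_{n,n}$. This is the remaining Bayes risk of a one-sided test for a change by time $n$, when a false alarm costs $u$. It does not involve $N$, $c$ or the $v_k$. Put
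$$\delta_n(u)=R_{n+1,n}(u)-R_n(u),\qquad \varphi_n(u)=E\delta_n(u).$$

Any numbers $u_0,\dots,u_N\ge0$, with $u_{N+1}=0$, define a limit and a test:
$$\hat l_n=u_n-R_n(u_n),\qquad \hat T=\min\{n\ge1:Y_n\ge\hat l_n\}.\tag{3}$$
Let $u_n=u_n(c)$ be the least nonnegative root of
$$u_n-ER_n(u_n)=cEv_{n+1}+u_{n+1}-ER_{n+1,n}(u_{n+1}).\tag{4}$$
This says that $\hat l$ satisfies (1) in expectation.

**Theorem 2.** *Assume (A1) and (A2), and let $q\ge1$. There is $C=C(K,r,q)$ such that the following hold for $N\ge2$, $0\le c\le N$ and $\varepsilon=C(c+\log N)\log N$.*

*(i) $P(\max_{n\le N}|l_n(c)-\hat l_n|>\varepsilon)\le N^{-q}$, and $|El_0(c)-u_0(c)|\le\varepsilon$.*

*(ii) If $A(\hat T)=\gamma$, then $J(\hat T)\le J^*(\gamma)+2\varepsilon/\gamma$.*

*(iii) If $\gamma\le A(N+1)-\eta N$ for a fixed $\eta>0$, then $c_\gamma\le C_\eta\log N$ and*
$$J^*(\gamma)=\sup_{0\le c\le C_\eta\log N}\{c-u_0(c)/\gamma\}+O(\gamma^{-1}\log^2N).$$

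### 3.2 The limit in closed form

Now fix the model and the weights, and let $N\to\infty$. We add a homogeneity assumption.

**(A3)** There are $\bar v>0$, $\kappa>0$ and a function $\varphi$ such that $|Ev_n-\bar v|\le Kr^n$, $|\varphi_n(u)-\varphi(u)|\le K(1+u)r^n$, and
$$\lim_{u\to\infty}[\varphi(su)-\varphi(u)]=\kappa\log s\quad\text{for every }s>0 .$$

Let $\mathcal E_j(z)=\int_1^\infty e^{-zs}s^{-j}ds$. The ratio $\mathcal E_2/\mathcal E_1$ is the mean of $1/s$ under the density proportional to $e^{-zs}/s$. Its derivative is $-\mathrm{Cov}(s,1/s)>0$, and it increases from 0 to 1. For $\rho\in(0,1)$ and $0\le t<1$ we can therefore define $z$, $\beta$, $\zeta(t)$ and $b^*(t)$ by
$$\frac{\mathcal E_2(z)}{\mathcal E_1(z)}=\rho,\quad \beta=\frac1{\mathcal E_1(z)},\quad \mathcal E_1(\zeta(t))=\frac{1-t}\beta,\quad b^*(t)=\beta e^{-\zeta(t)}.\tag{5}$$
Set $b^*(1)=0$. Equivalently, $\mathrm{li}(b^*(t)/\beta)=-(1-t)/\beta$.

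**Definition 1.** *A profile is a continuous function $b\ge0$ on $[0,1]$ such that $\sqrt b$ has bounded variation and $\inf_{t<1}b(t)/(1-t)>0$. The test $T_b$ is (3) with $u_n=s_N\kappa Nb(n/N)$ for $n\le N$, where $s_N$ is any sequence tending to 1.*

**Theorem 3.** *Assume (A1)–(A3), and let $\gamma/(\bar vN)\to\rho\in(0,1)$.*

*(i) We have $\bar vc_\gamma=\varphi(\kappa N)+\kappa\log\beta+o(1)$. With $u_n=\kappa Nb^*(n/N)$,*
$$N^{-1}\max_{n\le N}|l_n(c_\gamma)-u_n+R_n(u_n)|\to0\quad\text{in $P$-probability}.$$
*Moreover $J(T_{b^*})=J^*(\gamma)+o(1)$, and $s_N$ can be chosen so that $A(T_{b^*})\ge\gamma$ for all large $N$.*

*(ii) Let $T_N$ be any tests with $A(T_N)/(\bar vN)\to\rho$. Along a subsequence let $\min(T_N/N,1)$ have limit law $\mu$. Put $S(t)=\mu((t,1])$ and write $d\mu=hS\,dt+d\mu_s$ with $\mu_s$ singular. Along this subsequence,*
$$\liminf\,[J(T_N)-J^*(\gamma)]\ge\frac{\kappa}{\bar v\rho}\Big\{\int_0^1S\,[hb^*-1-\log(hb^*)]\,dt+\int b^*d\mu_s\Big\}.\tag{6}$$
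*For $T_N=T_b$ we have $h=1/b$, and the difference converges to the right side. If $J(T_N)-J^*(\gamma)\to0$, in particular if $T_N=T^*$, then*
$$P(T_N>tN)\to z/\zeta(t),\qquad 0\le t<1 .$$

*(iii) The minimal delay satisfies*
$$\bar vJ^*(\gamma)=\varphi(\kappa N)+\kappa\Big(\log\beta-1-\frac z\rho\Big)+o(1).\tag{7}$$

### 3.3 Markov observations

Let $X$ be a homogeneous Markov chain on a standard Borel space. Its kernel is $P(x,dx')$ before the change and $\tilde P(x,dx')=\lambda(x,x')P(x,dx')$ after it. Write $E_x,\tilde E_x$ for the two chains started at $x$, and $\Lambda_n=\lambda(X_{n-1},X_n)$. We assume the following.

**(B1)** $\sup_xE_x(\Lambda_1\cdots\Lambda_m)^{1/2}<1$ for some $m$.

**(B2)** $\|P^m(x,\cdot)-\pi\|_{TV}\le H(x)r^m$ for a probability law $\pi$, with $\sup_nEH(X_n)<\infty$.

**(B3)** $\tilde P$ is aperiodic and positive Harris recurrent, with invariant law $\tilde\pi$. For the stationary post-change chain, $I=\tilde E\log\Lambda_1\in(0,\infty)$, and there are no $p>0$ and measurable $f$ with $\log\Lambda_1\in f(X_0)-f(X_1)+p\mathbb Z$ almost surely.

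**(B4)** The weights $w_1,v_1$ are constants, and $w_{n+1}=w(Y_n,X_n)$, $v_{n+1}=v(Y_n,X_n)$ for $n\ge1$, with $w,v$ bounded. As functions of $y$, $y+w(y,x)$ is 1-Lipschitz and $v(y,x)$ is $K$-Lipschitz. The limits $\bar w=\lim Ew_n$ and $\bar v=\lim Ev_n$, whose existence is proved below, are positive.

Let $R(y,u,x)$ be the minimal nonnegative solution of
$$R(y,u,x)=E_x\min\{u,\;y\Lambda_1+R(y\Lambda_1,u,X_1)\}.\tag{8}$$
Let $a(x)$ be the root of $a+R(a,1,x)=1$.

**Theorem 4.** *Conditions (B1)–(B4) imply (A1)–(A3) with $\kappa=\bar w/I$. The test (3) stops at the first $n$ with $Y_n\ge a(X_n)u_n$. In the setting of Theorem 3, put*
$$\tilde l_n=\frac{\bar w}{I}\,N\,a(X_n)\,b^*(n/N).\tag{9}$$
*For each $\eta>0$, with probability tending to one, $Y_n-l_n(c_\gamma)$ has the sign of $Y_n-\tilde l_n$ at every $n\le N$ with $|Y_n-\tilde l_n|>\eta N$.*

Thus the optimal limit is asymptotically a function of the state times a universal function of time.

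**Remark 2.** Condition (B4) covers the measures $M_4$ to $M_7$ of HTX. For the CUSUM weights, $\bar w=0$ is impossible. It would give $EY_n^{1/2}\le C\sum_{k\le n}r^{n-k}(Ew_k)^{1/2}\to0$, and hence $Ew_{n+1}\to1$.

## 4 Comparison with constant control limits

**Corollary 1.** *Assume (B1)–(B4) and $\gamma/(\bar vN)\to\rho\in(0,1)$. Let $T_N$ stop when $Y_n\ge u\,a(X_n)$, where $u$ does not depend on $n$ and $A(T_N)\sim\gamma$. Let $h>0$ solve $(1-e^{-h})/h=\rho$. Then*
$$J(T_N)-J^*(\gamma)\to\frac{\bar w}{\bar vI}\,\Gamma(\rho),\qquad\Gamma(\rho)=\frac z\rho-\log(\beta h)>0 .$$
*Moreover $\Gamma(0+)=0$ and $\Gamma(1-)=1-\log2$.*

For example, $\Gamma\approx0.136$ at $\rho\approx0.677$, and $\Gamma\approx0.228$ at $\rho\approx0.868$.

### 4.1 Independent observations

For i.i.d. observations, (B1)–(B3) say only that $0<I<\infty$ and that $\log\Lambda_1$ is nonarithmetic. The function $a$ is constant. So Corollary 1 gives the loss of the ordinary CUSUM and Shiryaev–Roberts charts, each under its own weights.

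Let $\chi_\infty$ have the limiting overshoot law of the post-change random walk $\sum\log\Lambda_j$. Put $\varkappa=\tilde E\chi_\infty$, $\nu=\tilde Ee^{-\chi_\infty}$, $Y_\infty=\sum_{j\ge1}\Lambda_1\cdots\Lambda_j$ and
$$C_\infty=E[(1+Y_\infty)\log(1+Y_\infty)-Y_\infty\log Y_\infty].$$

**Corollary 2.** *In this setting let $w=v=1$, $\tilde E\log^2\Lambda_1<\infty$ and $\gamma/N\to\rho\in(0,1)$. Then $\tilde l_n=\nu Nb^*(n/N)$, and*
$$J^*(\gamma)=\frac1I\Big\{\log(\nu\beta N)+\varkappa-C_\infty-\frac z\rho\Big\}-1+o(1).$$

### 4.2 An autoregressive sequence

Let $X_0=0$ and $X_n=\alpha X_{n-1}+\epsilon_n$, with standard normal errors. Let $\alpha$ change from $\alpha_0$ to $\alpha_1\ne\alpha_0$, both in $(-1,1)$, and put $\Delta=\alpha_1-\alpha_0$.

Since $E_x\Lambda_1^{1/2}=e^{-\Delta^2x^2/8}$, Cauchy–Schwarz gives $E_x(\Lambda_1\Lambda_2)^{1/2}\le(1+\Delta^2/2)^{-1/4}$. This is (B1). Condition (B2) holds with $H(x)=C(1+|x|)$. The mixed second difference of $\log\lambda$ is $\Delta(x-y)(x'-y')$, which does not lie in a lattice almost everywhere. So (B3) holds, with $I=\Delta^2/(2-2\alpha_1^2)$.

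HTX simulate $\alpha_0=0.5$, $\alpha_1=0.1$. With $w=v=1$, the limiting loss in Corollary 1 approaches about 3.8 observations as $\rho\to1$.

## 5 Concluding remarks

The horizon enters the optimal test essentially through one deterministic sequence $u_n$. For homogeneous models this sequence has the profile (5), which also determines the run-length law and the minimal delay.

Only Theorem 1 has the full generality of HTX. The other theorems need bounded weights and forgetting, and so exclude their measure $M_8$. We give no rate for the $o(1)$ terms in Theorem 3, and we do not claim that they are small for short sequences.

## APPENDIX: PROOFS OF THEOREMS

The letter $C$ denotes constants that do not depend on $N$. For an adapted integrable sequence $\xi$, put
$$\|\xi\|_n=\operatorname*{ess\,sup}_{n<T\le N+1}\Big|E\Big[\sum_{i=n}^{T-1}\xi_i\,\Big|\,\mathcal F_n\Big]\Big|.$$

**Lemma 1.** *Let $l^g$ solve (1) with an adapted integrable $g_n$ in place of $cv_{n+1}$. For stopping times $n<T\le N+1$,*
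$$E\Big[\sum_{i=n}^{T-1}(g_i-Y_i)\Big|\mathcal F_n\Big]=l_n^g-Y_n-E\Big[\sum_{n<i<T}(Y_i-l_i^g)^++(l_T^g-Y_T)^+\Big|\mathcal F_n\Big].\tag{A.1}$$
*Hence $|l^g_n-l^{g'}_n|\le\|g-g'\|_n$. The limit $\hat l$ in (3) equals $l^g$ for*
$$g_n=u_n-u_{n+1}+\delta_n(u_{n+1})+e_n,\qquad e_n=R_n(u_{n+1})-R_n(u_n).\tag{A.2}$$

*Proof.* With $D_i=l_i^g-Y_i$ we have $g_i-Y_i=D_i-E[D_{i+1}^+|\mathcal F_i]$. Summation gives (A.1). Its last term vanishes for the first $T>n$ with $D_T\le0$. So $D_n$ is the maximum of the left side, which gives the inequality. Finally, (2) shows that
$$E[(\hat l_{n+1}-Y_{n+1})^+|\mathcal F_n]=u_{n+1}-R_{n+1,n}(u_{n+1}).$$
Subtracting this from $\hat l_n$ gives (A.2). ∎

**Proof of Theorem 1.** By (A.1), $G(T)-cA(T)\ge-El_0(c)$, with equality for $T^\pm(c)$. Comparison with $T=N+1$ gives $A(T^-(c))\ge A(N+1)-G(N+1)/c$. Therefore $c_\gamma=\inf\{c\ge0:A(T^-(c))\ge\gamma\}$ is finite.

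For $c\le c'$, induction gives $0\le l_n(c')-l_n(c)\le(c'-c)\sum_{j=n+1}^{N+1}E[v_j|\mathcal F_n]$. Hence $\lim_{c\downarrow c_\gamma}T^-(c)\le T^+(c_\gamma)$. If $c_\gamma>0$, then $\lim_{c\uparrow c_\gamma}T^-(c)=T^-(c_\gamma)$; also $T^-(0)=1$. By dominated convergence,
$$A(T^-(c_\gamma))\le\gamma\le A(T^+(c_\gamma)).$$
A mixture $T^*$ thus has $A(T^*)=\gamma$. If $A(T)\ge\gamma$, then, since $l_0\ge0$,
$$J(T)\ge c_\gamma-El_0(c_\gamma)/A(T)\ge c_\gamma-El_0(c_\gamma)/\gamma=J(T^*).$$
The maximum formula follows from $G(T^*)\ge c\gamma-El_0(c)$. The last assertion is (A.1). ∎

**Lemma 2.** *Assume (A1) and (A2). For $j\in\{n,n+1\}$, $0\le u<u'$ and $m\ge1$:*

*(a) $R_{j,n}(u')-R_{j,n}(u)$ lies in $[0,u'-u]$ and has mean at most $C(u'-u)/\sqrt{u'}$;*

*(b) $\delta_n(u)\ge0$, $E(\delta_n(u)-Km)^+\le C\sqrt u\,r^m$ and $\varphi_n(u)\le C\log(2+u)$;*

*(c) $d_{n-2m,n}(R_{j,n}(u))\le C(1+u)m^3r^m$.*

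*Proof.* For nonnegative arguments,
$$|\min(u,y+t)-\min(u,y'+t')|\le\min(u,|y-y'|)+|t-t'|.$$
Apply this to the iterates of (2). Deleting any set of terms $w_kL_{k,i}$, $k\le j$, $i>n$, lowers $R_{j,n}(u)$ by at most the sum of $E[\min(u,w_kL_{k,i})|\mathcal F_n]$ over that set. By (A1),
$$E\min(u,w_kL_{k,i})\le\min(K,\,C\sqrt u\,r^{i-k}).\tag{A.3}$$

(a) Deleting all terms gives $ER_{j,n}(u)\le C\sqrt u$. By induction on the iterates, $R_{j,n}(u)$ is nondecreasing and 1-Lipschitz in $u$, and $R_{j,n}(u)/u$ is nonincreasing. So the increment is at most $(u'-u)R_{j,n}(u')/u'$.

(b) Delete the terms with $k=n+1$. Each of the first $m$ contributes at most $K$, and (A.3) bounds the rest. Take $m$ of order $\log(2+u)$ for the last claim.

(c) Delete the terms with $k\le n-m$ or $i>n+m$. The $L^1$ error is at most $C\sqrt u\,r^m$. What remains is an $m$-step recursion for variables $R'_i$, with costs $Y'_i$ and $R'_{n+m}=0$. Put $p=n-2m$. By (A2)(b),
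$$d_{p,i}(R'_i)\le Kur^m+d_{p,i+1}(Y'_{i+1})+d_{p,i+1}(R'_{i+1}).$$
If $w'\in[0,K]$ is $\mathcal F_{k-1}$-measurable, then
$$E|w_kL_{k,i}-w'L'|\le E|w_k-w'|+KE|L_{k,i}-L'|.$$
So (A2)(c) gives $d_{p,i}(Y_i')\le Cm^2r^m$. Now sum over the $m$ steps. ∎

**Lemma 3.** *Assume (A2)(a). Let $\xi_0,\dots,\xi_N$ be adapted and centered, with $d_{i-2m,i}(\xi_i)\le\epsilon$ and $E(|\xi_i|-M)^+\le\epsilon$. Then there is $\Xi\ge0$ such that*
$$\|\xi\|_n\le6mM+E[\Xi|\mathcal F_n]\ \text{ for all }n,\qquad E\Xi\le CN(\epsilon+Mr^m).$$

*Proof.* By truncation choose $\mathcal F_{i-2m,i}$-measurable $\xi_i'$ with $|\xi_i'|\le M$ and $E|\xi_i-\xi_i'|\le3\epsilon$. Put
$$\Xi=\sum_i|\xi_i-\xi_i'|+\sum_{i\ge3m}|E[\xi_i'|\mathcal F_{i-3m}]|.$$
The covariance of two bounded variables is at most four times the product of their bounds and their mixing coefficient (Ibragimov 1962). Apply this to $\xi_i'$ and the sign of its conditional mean. It gives $E|E[\xi_i'|\mathcal F_{i-3m}]|\le3\epsilon+4KMr^m$, which bounds $E\Xi$.

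The sums $\sum_{i=n}^{T-1}\xi'_i$ and $\sum_{i=n+3m}^N1\{T>i-3m\}\xi_i'$ differ in at most $6m$ terms. In the second sum, condition the $i$th term on $\mathcal F_{i-3m}$. ∎

**Proof of Theorem 2.** Let $f_n(u)=u-ER_n(u)$. By Lemma 2(a), $f_n$ is continuous and nondecreasing, $f_n(0)=0$, and
$$u'-u\le C+2(f_n(u')-f_n(u))\qquad(u\le u').$$
The right side of (4) is nonnegative, so a root exists. Equation (4) reads
$$f_n(u_n)-f_n(u_{n+1})=cEv_{n+1}-\varphi_n(u_{n+1}).$$
Hence $u_n-u_{n+1}\le C(1+c)$, and $u_n\le CN^2$. Lemma 2(b) then gives $|u_n-u_{n+1}|\le C(c+\log N)$.

Let $\xi_n=g_n-cv_{n+1}$, with $g$ from (A.2). It is centered by (4). Also $|u_n-u_{n+1}+e_n|\le|u_n-u_{n+1}|$. By Lemma 2, Lemma 3 applies with
$$m=\lceil C_1\log N\rceil,\qquad M=C(c+\log N)+Km,\qquad \epsilon=CN^2m^3r^m.$$
For large $C_1$ we have $E\Xi\le N^{-q}$. Doob's inequality gives $P(\max_nE[\Xi|\mathcal F_n]>1)\le N^{-q}$. Since $\hat l_0=u_0$, Lemma 1 proves (i).

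By (A.1), $\hat T$ minimizes $G(T)-E\sum_{n<T}g_n$. This functional differs from $G(T)-cA(T)$ by at most $E\|\xi\|_0\le\varepsilon$. Comparing $\hat T$ with $T^*$ proves (ii).

For (iii), let $T$ stop when $Y_n\ge y:=2K^2N/\eta$. The process $Y$ is a submartingale with $EY_N\le KN$. So $P(T\le N)\le KN/y$, and $A(T)\ge\gamma+\eta N/2$. By (A.3),
$$G(T)\le\sum_{n\le N}E\min(y,Y_n)\le CN\log(2+y).$$
Theorem 1 gives $c_\gamma(A(T)-\gamma)\le G(T)$, so $c_\gamma\le C_\eta\log N$. Now use (i) in the maximum formula. ∎

**Proof of Theorem 3.** For a test $T$ put
$$\tau=\min(T/N,1),\qquad \mathcal G(T)=\frac{G(T)-\varphi(\kappa N)A(T)/\bar v}{\kappa N}.$$
Then
$$\bar vJ(T)=\varphi(\kappa N)+\kappa\,\mathcal G(T)\,\bar vN/A(T).\tag{A.4}$$
Lemma 3 and (A3) give $A(T)=\bar vET+O(\log N)$, uniformly in $T$. Also $0\le\varphi(u)\le C\log(2+u)$.

**Step I.** We show that for every profile $b$, uniformly in $T$,
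$$\mathcal G(T)\ge E\Big[\int_0^\tau\log b\,dt-b(\tau)1\{T\le N\}\Big]+o(1),\tag{A.5}$$
with equality up to $o(1)$ for $T_b$.

Take $u_n$ from Definition 1 and $g_n$ from (A.2). Let $I_n=[n/N,(n+1)/N)\cap[0,1]$ and
$$\bar g_n=u_n-u_{n+1}+\varphi(\kappa N)+\kappa N\int_{I_n}\log b\,dt .$$
Then $g_n-\bar g_n$ is the sum of four terms.

1. The term $\delta_n(u_{n+1})-\varphi_n(u_{n+1})$ satisfies Lemma 3 with $m,M=O(\log N)$ and $E\Xi\le1$.
2. By Lemma 2(a), $\sum E|e_n|\le C\sum|\sqrt{u_n}-\sqrt{u_{n+1}}|=O(\sqrt N)$.
3. By (A3) and Lemma 2(b), $\sum|\varphi_n(u_{n+1})-\varphi(u_{n+1})|=O(\log^2N)$.
4. We have $\sum|\varphi(u_{n+1})-\varphi(\kappa N)-\kappa N\int_{I_n}\log b\,dt|=o(N)$.

To prove the fourth estimate, note that $\varphi$ is measurable. So the limit in (A3) is locally uniform in $s$ (Bingham, Goldie and Teugels 1987, Theorem 1.2.1). Since $\varphi$ is locally bounded, it follows that $|\varphi(u')-\varphi(u)|\le C(1+|\log(u'/u)|)$. Consider the step function equal to $\varphi(u_{n+1})-\varphi(\kappa N)$ on $I_n$, $n\le N-2$. It tends to $\kappa\log b(t)$ and is dominated by $C(1+|\log(1-t)|)$, so it converges in $L^1$. The last two summands are $O(\log N)$.

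Together these estimates give a variable $\Xi'\ge0$ with
$$\|g-\bar g\|_n\le E[\Xi'|\mathcal F_n]\ \text{ for all }n,\qquad E\Xi'=o(N).\tag{A.6}$$
By (A.1), $G(T)\ge E\sum_{n<T}g_n-u_0$, with equality for $T_b$. Since
$$\sum_{n<T}\bar g_n=u_0-u_T+T\varphi(\kappa N)+\kappa N\int_0^\tau\log b\,dt,$$
we obtain (A.5).

**Step II.** We find the run-length law of $T_b$. If $f$ is Lipschitz, then $be^{\epsilon f}$ is a profile. Apply (A.5) for this profile to $T_b$, and subtract the equality for $b$:
$$E[b(\tau)(e^{\epsilon f(\tau)}-1);T_b\le N]\ge\epsilon E\int_0^\tau f\,dt+o(1).$$
Let $N\to\infty$, and then $\epsilon\to0$ from both sides. This gives
$$E[b(\tau)f(\tau);T_b\le N]-E\int_0^\tau f\,dt\to0 .$$
Taking $f(1)=0$, we see that every limit law of $\tau$ satisfies $b\,d\mu=S\,dt$ on $[0,1)$. Hence $S=S_b$ there, where $S_b(t)=\exp(-\int_0^tds/b(s))$. Taking also $f=1$, we obtain
$$\frac{A(T_b)}{\bar vN}\to\int_0^1S_b\,dt,\qquad \mathcal G(T_b)\to\int_0^1S_b(\log b-1)\,dt.\tag{A.7}$$

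**Step III.** We prove (iii). Differentiating (5) gives
$$\zeta'=\zeta/b^*,\qquad (b^*)'=-\zeta=\log(b^*/\beta).$$
So $b^*$ is decreasing and $b^*(t)\ge z(1-t)$; it is therefore a profile. Also $S_{b^*}=z/\zeta$, and
$$\int_0^1S_{b^*}dt=\beta z\int_z^\infty e^{-s}s^{-2}ds=\rho .$$
The identity $\mathcal E_2=e^{-z}-z\mathcal E_1$ gives $b^*(0)=\rho+z$. The differential equation now yields
$$\int_0^t\log b^*ds-b^*(t)=t\log\beta-\rho-z.\tag{A.8}$$

Put $F(\rho)=\rho\log\beta-\rho-z$, and recall that $b^*(1)=0$. By (A.5) and (A.8), $\liminf\mathcal G(T^*)\ge F(\rho)$ and $\mathcal G(T_{b^*})\to F(\rho)$. For each fixed $s>1$, (A.7) gives
$$A(T_{sb^*})/(\bar vN)\to\int_0^1 S_{b^*}^{1/s}dt>\rho .$$
So if $s_N\downarrow1$ slowly enough, then $A(T_{b^*})\ge\gamma$ and $J(T^*)\le J(T_{b^*})$. By (A.4), $\mathcal G(T^*)\to F(\rho)$. This proves (iii) and the last sentence of (i).

**Step IV.** We prove (ii). Use (A.5) with $b=b^*e^f$, together with (A.8):
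$$\liminf\mathcal G(T_N)-F(\rho)\ge\int_0^1Sf\,dt-\int b^*(e^f-1)\,d\mu .$$
This extends from Lipschitz to bounded Borel $f$, by bounded approximation almost everywhere for $dt+d\mu$.

Take $f=-k$ on a Lebesgue-null set carrying $\mu_s$. Elsewhere take $f=-\log(hb^*)$, truncated to $[-k,k]$. The right side becomes
$$\int_0^1S\,[f-hb^*(e^f-1)]\,dt+(1-e^{-k})\int b^*d\mu_s .$$
The bracket is nonnegative and increases with $k$ to $hb^*-1-\log(hb^*)$. Monotone convergence and (A.4) give (6).

By (A.8), $F(\rho)=\int S\log b^*dt-\int b^*d\mu$ for every $\mu$ with mean $\rho$. Subtracting this from (A.7) gives the equality for $T_b$. Finally, the right side of (6) vanishes only if $b^*d\mu=S\,dt$ on $[0,1)$, that is, only if $S=z/\zeta$.

**Step V.** We complete (i). Let $T'$ be the test $T_{b^*}$ built for another value $\rho'$. Since $T^*$ minimizes $G-c_\gamma A$,
$$(\bar vc_\gamma-\varphi(\kappa N))(\rho'-\rho+o(1))\le\kappa(F(\rho')-F(\rho))+o(1).$$
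We have $d\log\beta/dz=b^*(0)/z$ and $db^*(0)/dz=\rho b^*(0)/z$. Hence $F'(\rho)=\log\beta$. Let $N\to\infty$, and then $\rho'\to\rho$ from both sides. This gives the formula for $c_\gamma$.

Take $b=b^*$ and $s_N=1$. The differential equation gives $\bar g_n=\varphi(\kappa N)+\kappa\log\beta$ for $n<N$. Thus $\sum_n|\bar g_n-c_\gamma Ev_{n+1}|=o(N)$. Lemma 3 applies to $c_\gamma(v_{n+1}-Ev_{n+1})$ with $m,M=O(\log N)$. So (A.6) remains true with $c_\gamma v_{n+1}$ in place of $\bar g_n$. Lemma 1 and Doob's inequality finish the proof. ∎

**Proof of Theorem 4.** We enlarge $K$ and $r<1$ when necessary.

**Step I.** We identify the test. By (B1) and the Markov property, $\sup_xE_xL_{1,m}^{1/2}\le Cr^m$. This gives (A1) and $EY_n^{1/2}\le C$. Also $Y_{n+1}=(Y_n+w_{n+1})\Lambda_{n+1}$, and
$$R_n(u)=R(Y_n,u,X_n),\qquad R_{n+1,n}(u)=R(Y_n+w_{n+1},u,X_n).$$
By iteration of (8), $R$ is measurable, and it is concave, nondecreasing and homogeneous of degree one in $(y,u)$. As in Lemma 2, $R(y,u,x)\le C\sqrt{yu}$. Concavity then gives
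$$|R(y,u,x)-R(y',u,x)|\le C\sqrt{u|y-y'|}.\tag{A.9}$$
So $y+R(y,u,x)$ is continuous in $y$, with slope at least one. It equals $u$ exactly at $y=a(x)u$, and $a_*=\inf_xa(x)>0$. Thus $Y_n-\hat l_n$ has the sign of $Y_n-a(X_n)u_n$ and is at least as large in modulus. Once (A2) and (A3) are verified, the assertion about (9) follows from Theorem 3(i).

**Step II.** We prove forgetting. Conditions (A2)(a) and (b), and the part of (c) on $L_{k,n}$, follow from (B2) and the Markov property.

Let $Y_n^{(m)}$ be the statistic restarted from zero at time $n-m\ge1$. It is a fixed function of $X_{n-m},\dots,X_n$. By (B4), $|Y_n-Y_n^{(m)}|\le Y_{n-m}L_{n-m+1,n}$. Suppose that $|f|\le D$ and that $f(y,x)$ is $\frac12$-Hölder in $y$ with constant $D$. Then
$$E|f(Y_n,X_n)-f(Y_n^{(m)},X_n)|\le CDr^m .$$
For $f=w$ and $f=v$ this completes (A2).

The law of $X_{n-m}$ is within $Cr^{n-m}$ of $\pi$. Taking $m=\lfloor n/2\rfloor$, we see that consecutive values of $Ef(Y_n,X_n)$ differ by at most $CDr^{n/2}$. So $Ew_n$ and $Ev_n$ converge geometrically. By (A.9), the same holds for $\varphi_n(u)$, with $D=C\sqrt u$. Only the last condition of (A3) remains.

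**Step III.** We derive a renewal equation. Put $Z_j=\log L_{1,j}$, $\psi(t,x)=R(1,t,x)$ and
$$Q(\theta,x)=\min\{1,\;e^\theta-\psi(e^\theta,x)\}.$$
Then $Q$ is continuous in $\theta$, $0\le Q\le\min(1,e^\theta)$, and $Q=1$ for $e^\theta\ge1/a_*$. A change of measure in (8) gives
$$\psi(e^\theta,x)=\tilde E_x[Q(\theta-Z_1,X_1)+\psi(e^{\theta-Z_1},X_1)]=\tilde E_x\sum_{j\ge1}Q(\theta-Z_j,X_j).\tag{A.10}$$
The remainder in the iteration vanishes because $\psi(t,x)\le C\sqrt t$ and $\tilde E_xe^{-Z_j/2}\le Cr^j$.

Fix $s>0$ and let $f(\theta,x)=Q(\theta+\log s,x)-Q(\theta,x)$. Then $|f|\le Ce^{-|\theta|}$, $\int f\,d\theta=\log s$, and
$$D(\theta,x):=\psi(se^\theta,x)-\psi(e^\theta,x)=\tilde E_x\sum_{j\ge1}f(\theta-Z_j,X_j).$$
The expected number of visits of $Z$ to a unit interval is at most $\sup_x\sum_{j\ge0}\tilde P_x(Z_j\le1)\le C$. Hence $D$ is bounded.

We use the following case of the Markov renewal theorem (Alsmeyer 1994). Under (B3), if $f$ is measurable, continuous in $\theta$ and bounded by $Ce^{-|\theta|}$, then the last expectation tends to $I^{-1}\iint f\,d\theta\,d\tilde\pi$ as $\theta\to\infty$, for all $x$ outside a $\tilde\pi$-null set $B$.

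For arbitrary $x$, condition on the first $j$ steps. This gives
$$\limsup_{\theta\to\infty}|D(\theta,x)-I^{-1}\log s|\le C\tilde P_x(X_j\in B).$$
The right side tends to zero as $j\to\infty$, by Harris ergodicity. So $D(\theta,x)\to I^{-1}\log s$ for every $x$.

Let $\psi'$ be the right derivative in $t$. For $s>1$, concavity gives
$$\frac{\psi(st,x)-\psi(t,x)}{s-1}\le t\psi'(t,x)\le\frac{\psi(t,x)-\psi(t/s,x)}{1-1/s}.$$
Therefore $t\psi'(t,x)$ is bounded and tends to $1/I$.

**Step IV.** Put $\chi=\psi-t\psi'$. Since $R(y,u,x)=y\psi(u/y,x)$,
$$\delta_n(u)=\int_{Y_n}^{Y_n+w_{n+1}}\chi(u/y,X_n)\,dy.\tag{A.11}$$
By Step III, the function
$$\omega(t,x)=\sup_{t'\ge t}|\chi(st',x)-\chi(t',x)-I^{-1}\log s|$$
is bounded and tends to zero as $t\to\infty$, for every $x$. By (A.11),
$$\Big|\varphi_n(su)-\varphi_n(u)-\frac{Ew_{n+1}}I\log s\Big|\le KE\omega(\sqrt u,X_n)+CP(Y_n+K>\sqrt u).$$
As $n\to\infty$, the upper limit of the right side is at most $K\int\omega(\sqrt u,x)\pi(dx)+Cu^{-1/4}$. This tends to zero as $u\to\infty$. So (A3) holds with $\kappa=\bar w/I$. ∎

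**Proof of Corollary 1.** The run length is monotone in $u$. Hence (A.7), applied to constant profiles, forces $u\sim\kappa N/h$. Thus $T_N=T_b$ with $b=1/h$, and $\mathcal G(T_N)\to-\rho(\log h+1)$. Subtract $F(\rho)$ and use (A.4). Positivity follows from (6), because $b^*$ is not constant.

As $\rho\to0$, we have $\beta\sim\rho$, $h\sim1/\rho$ and $z/\rho\sim z\log(1/z)\to0$. As $\rho\to1$, the expansion $\mathcal E_j(z)=z^{-1}e^{-z}(1-j/z+O(z^{-2}))$ gives
$$z/\rho=z+1+o(1),\qquad \log\beta=z+\log z+o(1),\qquad h\sim2/z.$$
These yield the two limits. ∎

**Proof of Corollary 2.** Let $\sigma=\min\{j\ge1:Z_j\ge\log(at)\}$. Iterating (A.10) up to $\sigma$ gives
$$\psi(t)=\tilde E[\sigma-1+te^{-Z_\sigma}].$$
At $t=1/a$ we have $1+\psi(t)=t$, and $\sigma$ is a ladder epoch. Wald's identity and the ladder-height formula for the overshoot (Siegmund 1985, Chapter VIII) give
$$a=I(1-\tilde Ee^{-Z_\sigma})/\tilde EZ_\sigma=I\nu .$$
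As $t\to\infty$, the mean overshoot tends to $\varkappa$, by the second-moment assumption. So $\psi(t)=(\log(at)+\varkappa+1)/I-1+o(1)$, and $\chi(t)=\psi(t)-1/I+o(1)$.

The variable $Y_n$ has the law of $\sum_{j\le n}\Lambda_1\cdots\Lambda_j$, which increases to $Y_\infty$, and $EY_\infty^{1/2}<\infty$. For $u\ge1$ we have $|\chi(u/y)-I^{-1}\log u|\le C(1+|\log y|)$. By (A.11) and dominated convergence,
$$\varphi(u)=E\int_{Y_\infty}^{Y_\infty+1}\chi(u/y)\,dy=\frac{\log(au)+\varkappa-C_\infty+1}I-1+o(1).$$
Substitute this into (7), with $\kappa=1/I$ and $\bar v=1$. ∎
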